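# Hidden Convexity and Steepest Descent for Switching-Time Problems with a Terminal Sliding Arc

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the optimal control of a nonlinear switched system with a large number $N$ of switching times. We assume that the relaxed problem has a unique, nondegenerate solution that makes finitely many switches and then slides between two modes until the final time. In explicit coordinates built from that solution, the cost is strongly convex near all smoothly spaced roundings of it, with a condition number bounded independently of $N$. From any such rounding, a gradient method computes the globally optimal $N$-switch schedule to relative accuracy $\epsilon$ with $O(\log(1/\epsilon))$ costate evaluations, uniformly in $N$. In the switching times themselves, the Hessian at the optimum has a condition number of exact order $N^4$. From smooth roundings that satisfy a boundary compatibility condition, steepest descent with stepsizes at most a small multiple of $1/N$ follows an ultrafast diffusion equation for the density of switching times. It converges to the global optimum, on a time scale of at least order $N^4$ iterations.**

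## I. Introduction

Consider a switched system and a cost functional,

$$\dot x(t)\in\{f_\alpha(x(t))\}_{\alpha\in\mathcal A},\qquad J=\int_0^T L(x(t))\,dt, \tag{1}$$

where $\mathcal A$ is a finite set of modes. Building on [17], Egerstedt, Wardi and Delmotte [7] showed that one costate gives the derivatives of $J$ with respect to all $N$ switching times. They used this gradient in a steepest-descent algorithm, noted that the work per gradient hardly depends on $N$, and proposed increasing $N$ by inserting modes.

That leaves two questions. How does the number of iterations depend on $N$? Can gradients find the best schedule with $N$ switches, although the problem is nonconvex? Large $N$ matters when the relaxed problem, in which modes may be mixed, has a sliding (singular) arc. We answer both questions for large $N$ when there is one nondegenerate sliding arc, between two modes, ending at time $T$. The precise hypotheses are Assumptions 1–3.

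- In suitable *cell coordinates*, the scaled Hessian at every smoothly spaced rounding of the relaxed solution equals Goh's second variation, up to alternating signs and an error $O(1/N)$. This gives uniform convexity (Theorem 2.1).
- Gradient descent in these coordinates, started at such a rounding, converges at a rate independent of $N$ to the unique optimum over all schedules with at most $N$ switches (Theorem 3.1). It takes the relaxed solution as an input.
- In the original variables we find the order of every eigenvalue of the Hessian at the optimum (Theorem 4.1). For short steps and compatible smooth initial data, we describe the whole run of steepest descent by a partial differential equation (Theorem 4.2).

Earlier work proves convergence of mode-scheduling algorithms to stationary schedules [2], [5] and develops second-order methods [10], [15]. Relaxation and rounding [3], [14], [16] give schedules whose cost approaches the relaxed value, but do not solve the problem with a prescribed $N$. Optimal sampling grids near a smooth optimal control are studied in [18]. We know of no earlier sharp dependence on $N$ for descent in the switching times, and of no gradient method that provably reaches the $N$-switch optimum at a rate uniform in $N$.

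Several ingredients are borrowed. The change of state in Section II is Goh's [8], and Assumption 3 is a second-order condition of the kind studied in [1]. The optimal spacing follows the cube-root rule of quantization theory [13]. The diffusion equation was derived for quantization by Caglioti, Golse and Iacobelli [4] and analyzed in [9]. Our proof of the limit uses the relative-energy method [6]. Uniformity in $N$ is analogous to mesh independence in discretized optimal control [11].

Section II formulates the problem and computes the Hessian. Section III presents the algorithm, Section IV analyzes steepest descent, and Section V concludes.

## II. Problem Formulation and Hessian Computation

Let $f_\alpha:\mathbb R^n\to\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R$ be $C^\infty$, with each $f_\alpha$ of at most linear growth. Fix $x(0)$ and $T$. Let $J_N$ be the minimum of $J$ over schedules with at most $N$ switching times, the mode sequence being free. Let $J_*$ be the minimum in the relaxed problem, where $\dot x$ is a measurable convex combination of the $f_\alpha(x)$.

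For a control with right-hand side $f$, define the costate by $\dot p=-(\partial f/\partial x)^Tp-\nabla L$ and $p(T)=0$. Put $H_\alpha=p^Tf_\alpha(x)$. By [7, Proposition 2.1], at a switching time $\tau$ from mode $\alpha$ to mode $\alpha'$,

$$\partial J/\partial\tau=H_\alpha(\tau)-H_{\alpha'}(\tau). \tag{2}$$

**Assumption 1.** The relaxed problem has a unique solution, with state $x_*$ and costate $p_*$. There are times $0=a_0<a_1<\dots<a_q<a<T$, with $q\ge0$, such that on $[0,a)$ it is an ordinary schedule with switching times $a_1,\dots,a_q$, ending in mode $0$. On $[a,T]$ it mixes modes $0$ and $1$, with a smooth weight $u_*(t)\in(0,1)$ on mode $1$.

**Assumption 2.** Along this solution, for $t<T$, the modes in use are the only minimizers of $H_\alpha(t)$. At a junction this includes the modes on both sides. At each $a_l$, $l\ge1$, the difference of the two minimal $H_\alpha$ has a nonzero derivative. Finally, $\nabla L^T(f_\alpha-f_0)\ne0$ at $x_*(T)$ for $\alpha\neq0,1$.

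Put $g=f_1-f_0$ and $\varphi=H_1-H_0$. While modes $0$ and $1$ are mixed with weight $u$,

$$\dot\varphi=\psi(x,p):=-\nabla L^Tg-p^T(Df_0\,g-Dg\,f_0),\qquad \ddot\varphi=(1-u)\psi_0+u\psi_1, \tag{3}$$

for smooth functions $\psi_0(x,p)$ and $\psi_1(x,p)$.

We now recall Goh's transformation. Set $u_*=0$ on $(a_q,a)$, and fix $a'\in(a_q,a]$. Displace $(a_1,\dots,a_q)$ by a small $\omega\in\mathbb R^q$, and use a weight $u$ on $[a',T]$. With $e^{Yg}$ denoting the flow of $g$, define $Y$ and $\Delta$ by

$$Y(t)=\int_{a'}^t(u-u_*),\qquad x=e^{Yg}(x_*+\Delta).$$

Then $\dot\Delta=V(t,\Delta,Y)$, where

$$V=\big[(De^{Yg})^{-1}(f_0\circ e^{Yg})+u_*g\big](x_*+\Delta)-\dot x_* .$$

Adding the derivative of $p_*^T\Delta$ to the running cost gives

$$J-J_*=W_0(\omega)+\int_{a'}^TW(t,\Delta,Y)\,dt. \tag{4}$$

Here $W=L(x)-L(x_*)+p_*^TV+\dot p_*^T\Delta$ and $W_0=\int_0^{a'}(L(x)-L(x_*))dt+p_*(a')^T\Delta(a')$. By Eq. (2), $W_0$ and its gradient vanish at $0$. Taylor expansion gives

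$$\begin{aligned}V&=A\Delta+BY+O(|\Delta|^2+Y^2),\\ W&=-\dot\varphi_*Y+\tfrac12RY^2+YS^T\Delta+\tfrac12\Delta^TP\Delta+O(|\Delta|^3+|Y|^3),\end{aligned} \tag{5}$$

with $R=(\psi_0-\psi_1)(x_*,p_*)$. Indeed, up to a term independent of $Y$, the function $W(t,0,Y)$ is $L+H_0$ composed with the Hamiltonian flow of $\varphi$. Its first two derivatives are therefore $-\psi$ and $\psi_0-\psi_1$. On $[a,T]$ all coefficients are smooth and $\dot\varphi_*=0$.

Take $a'=a$. Let $Q_0(\omega)$ be the quadratic part of $W_0$ and $B_0\omega$ the linear part of $\Delta(a)$. For $y\in L^2(a,T)$, Goh's form is

$$\Omega(\omega,y)=Q_0(\omega)+\int_a^T\big(\tfrac12Ry^2+yS^T\zeta+\tfrac12\zeta^TP\zeta\big)dt,\qquad \dot\zeta=A\zeta+By,\quad\zeta(a)=B_0\omega .$$

**Assumption 3.** There is $\gamma>0$ such that $\Omega(\omega,y)\ge\gamma(|\omega|^2+\|y\|_{L^2}^2)$.

Assumptions 1–3 are in force throughout. Concentrating $y$ shows that $R\ge2\gamma$. Since $\ddot\varphi_*=0$ on $[a,T]$, we have there

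$$\psi_0=u_*R>0,\qquad\psi_1=-(1-u_*)R<0. \tag{6}$$

*Cell coordinates.* On $[a,T]$ define

$$c=u_*(1-u_*),\qquad k=\tfrac16Rc^2,\qquad\kappa=\int_a^Tk^{1/3}dt .$$

Let $\Theta:[0,1]\to[a,T]$ be the inverse of $t\mapsto\kappa^{-1}\int_a^tk^{1/3}$, so that $k\Theta'^3=\kappa^3$.

Put $K=N-q$ and $\varepsilon_i=(-1)^i$. Let $\mu_i=1-u_*$ for odd $i$ and $\mu_i=u_*$ for even $i$. Define weights $h_1=\dots=h_K=h$ and $h_{K+1}=\mu_{K+1}(T)h$, with $h$ chosen so that they sum to $1$. Thus $h=1/N+O(N^{-2})$.

A coordinate vector $\eta$ consists of $\eta_0\in\mathbb R^q$ and positive numbers $\eta_1,\dots,\eta_{K+1}$ with $\sum_{i\ge1} h_i\eta_i=1$. It defines a grid

$$z_i=\sum_{l=1}^ih_l\eta_l,\qquad t_i=\Theta(z_i),\qquad t_0=a,\quad t_{K+1}=T.$$

The schedule $\bar\tau(\eta)\in\mathbb R^N$ has its first $q$ switching times displaced by $\omega=h\eta_0$. It then alternates between modes $0$ and $1$ at the times

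$$\tau_i=t_{i-1}+\int_{t_{i-1}}^{t_i}\mu_i\,dt,\qquad i=1,\dots,K. \tag{7}$$

Each of the first $K$ cells thus contains one switch and gives each mode the same time as $u_*$ does. Equivalently, $Y(t_i)=0$ for $i\le K$. The last cell contains no switch.

For a tangent vector $\xi$, meaning $\sum_{i\ge1} h_i\xi_i=0$, put

$$\|\xi\|^2=|\xi_0|^2+\sum_{i\ge1}h_i\xi_i^2,\qquad\chi_i=\sum_{l=1}^ih_l\xi_l .$$

Note that $\|\xi\|_\infty\le Ch^{-1/2}\|\xi\|$. We identify $(\eta_i)_{i\ge1}$ and $(\xi_i)_{i\ge1}$ with step functions of $r\in[0,1]$ having steps of width $h_i$. Since $\mu_{i-1}=1-\mu_i$, Eq. (7) gives

$$D\tau_i[\xi]=\nu_i\chi_i+\nu_{i-1}\chi_{i-1},\qquad\nu_i=\mu_i(t_i)\Theta'(z_i)>0. \tag{8}$$

The $t_i$ can be recovered recursively from the $\tau_i$. Hence $\bar\tau$ is a diffeomorphism onto an open set of schedules, and no degree of freedom is lost.

Fix $\Lambda\ge1$. Call $\eta$ *regular* if $\eta_0=0$ and, for $i\ge1$,

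$$\Lambda^{-1}\le\eta_i\le\Lambda,\qquad|\eta_{i+1}-\eta_i|\le\Lambda h .$$

These are the smoothly spaced roundings, and they form a convex set. For large $\Lambda$ they include the uniform grid $t_i=a+(T-a)ih$, $i\le K$. We study the scaled cost

$$E_N(\eta)=h^{-2}\big(J(\bar\tau(\eta))-J_*\big).$$

Constants below may depend on the data and on $\Lambda$, but not on $N$, which is taken large. The symbol $\asymp$ denotes two-sided bounds with such constants. A family of functions $U$ of $\eta$ is *uniformly smooth* if, for $\|\eta\|_\infty\le2\Lambda$,

$$|U|\le C,\qquad|DU[\xi]|\le C\|\xi\|,\qquad|D^2U[\xi^1,\xi^2]|\le C\|\xi^1\|\|\xi^2\|,$$
$$|D^3U[\xi^1,\xi^2,\xi^3]|\le C\|\xi^1\|\|\xi^2\|\|\xi^3\|_\infty .$$

**Lemma 2.1.** Regard $\hat A=\Theta'A$, $\hat B=c\Theta'^2B$, $\hat S=c\Theta'^2S$ and $\hat P=\Theta'P$ as functions of $z$, evaluated at $z_i$ in the $i$th term below. Define $\zeta_0=B_0\eta_0$ and

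$$\begin{aligned}\zeta_i&=\zeta_{i-1}+h_i\big(\eta_i\hat A\zeta_{i-1}+\tfrac12\varepsilon_i\eta_i^2\hat B\big),\\ \hat E_N&=Q_0(\eta_0)+\sum_{i\ge1} h_i\big(\kappa^3\eta_i^3+\tfrac12\varepsilon_i\eta_i^2\hat S^T\zeta_{i-1}+\tfrac12\eta_i\zeta_{i-1}^T\hat P\zeta_{i-1}\big).\end{aligned} \tag{9}$$

Then $\hat E_N$ and $(E_N-\hat E_N)/h$ are uniformly smooth.

**Proof.** Introduce a parameter $\vartheta\in[0,h]$. Consider a cell of the same type as cell $i$, running from $\Theta(z_i-\vartheta\eta_ih_i/h)$ to $\Theta(z_i)$ and entered with $\Delta=\vartheta\zeta$. Rescaling each of its arcs to unit length shows that the increments of $\Delta$ and of $\int W$ are smooth in $(z_i,\zeta,\eta_i,\vartheta)$.

To leading order in $\vartheta$, the cell has length $(h_i/h)\vartheta\eta_i\Theta'$, and the graph of $Y$ is a triangle of signed height $\varepsilon_ic\vartheta\eta_i\Theta'$. In the last cell, where $z_i=1$, it is a right triangle of that height. In both cases the mean of $Y$ is half the height, and the mean of $Y^2$ is a third of its square.

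By Eq. (5), the two increments are $(h_i/h)\vartheta^2G_i$ and $(h_i/h)\vartheta^3\tilde G_i$. The functions $G_i,\tilde G_i$ are smooth, belong to a fixed finite list, and at $\vartheta=0$ equal the two brackets in Eq. (9).

Now run the recursion $\zeta_i=\zeta_{i-1}+h_iG_i$ from $\zeta_0=\Delta(a)/\vartheta$, with $\omega=\vartheta\eta_0$, and form

$$\vartheta^{-2}W_0(\vartheta\eta_0)+\sum h_i\tilde G_i .$$

The initial terms are smooth up to $\vartheta=0$. The result is $E_N$ for $\vartheta=h$ and $\hat E_N$ for $\vartheta=0$. Since $G_i$ is affine in $\zeta$ up to $O(\vartheta)$ on bounded sets, Gronwall's inequality keeps the $\zeta_i$ bounded.

Differentiate up to three times in $\eta$ and at most once in $\vartheta$. Each derivative solves a linear recursion whose increments have coefficients $O(h_i)$. Its forcing is $h_i$ times a sum of products in which each direction occurs once: as $\xi_i$, as $\chi_i$, or within a lower derivative. We have $|\chi_i|\le\|\xi\|$. Induction, Gronwall's inequality and the Cauchy–Schwarz inequality give the stated bounds, both for the function and for its $\vartheta$-derivative. Integration in $\vartheta$ completes the proof. ∎

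For a sequence $w$, let $\|w\|_{BV}$ be its supremum norm plus its total variation.

**Lemma 2.2.** At a regular $\eta$,

$$E_N=\kappa^3\!\int\eta^3dr+O(h),\qquad DE_N[\xi]=3\kappa^3\!\int\eta^2\xi\,dr+O(h\|\xi\|), \tag{10}$$

$$D^2E_N[\xi,\xi]=2\Omega(\xi_0,y)+O(h\|\xi\|^2), \tag{11}$$

where $y=\varepsilon_ic\Theta'\xi_i$ on $(t_{i-1},t_i)$. If $\tilde\xi_0=0$ and $\|\tilde\xi\|_{BV}\le b$, then

$$D^2E_N[\tilde\xi,\xi]=6\kappa^3\!\int\eta\,\tilde\xi\,\xi\,dr+O(hb\|\xi\|). \tag{12}$$

**Proof.** By Lemma 2.1 we may work with $\hat E_N$. Pairing consecutive terms gives

$$\Big|\sum_{i=1}^jh_i\varepsilon_iw_i\Big|\le Ch\|w\|_{BV}. \tag{13}$$

With Gronwall's inequality, this yields $\zeta_i=O(h)$.

Let $\delta\zeta$ and $\delta^2\zeta$ be the first two derivatives of $\zeta$ in the direction $\xi$. Summing the absolute increments in their recursions gives

$$\|\chi\|_{BV}+\|\delta\zeta\|_{BV}\le C\|\xi\|,\qquad\|\delta^2\zeta\|_{BV}\le C\|\xi\|^2 .$$

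Moreover,

$$\begin{aligned}\delta\zeta_i-\delta\zeta_{i-1}={}&h_i\eta_i\big(\hat A\,\delta\zeta_{i-1}+\varepsilon_i\xi_i\hat B\big)\\&+h_i\big(\tfrac12\varepsilon_i\eta_i^2\chi_i\hat B'+(\xi_i\hat A+\eta_i\chi_i\hat A')\zeta_{i-1}\big).\end{aligned} \tag{14}$$

The second line has partial sums $O(h\|\xi\|)$, by Eq. (13) and $\zeta=O(h)$.

Differentiate Eq. (9) $j$ times, for $j=0,1,2$. Terms containing an undifferentiated $\zeta$ contribute $O(h\|\xi\|^j)$. By Eq. (13), so do the alternating sums of $\eta^2\hat S^T\delta\zeta$, $\eta^2\chi\hat S'^T\delta\zeta$ and $\eta^2\hat S^T\delta^2\zeta$. This proves Eq. (10) and leaves

$$\begin{aligned}D^2\hat E_N[\xi,\xi]={}&2Q_0(\xi_0)+\sum h_i\eta_i\big(6\kappa^3\xi_i^2+2\varepsilon_i\xi_i\hat S^T\delta\zeta_{i-1}+\delta\zeta_{i-1}^T\hat P\,\delta\zeta_{i-1}\big)\\&+O(h\|\xi\|^2).\end{aligned} \tag{15}$$

Under the substitution $dt=\Theta'\eta\,dr$, the first line of Eq. (14) is Euler's scheme for $\dot\zeta=A\zeta+By$. Its local errors are $O(h^2(|\xi_i|+\|\xi\|))$. On cell $i$, therefore, $\delta\zeta_{i-1}$ differs from the exact solution by $O(h(|\xi_i|+\|\xi\|))$. Also

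$$Ry^2dt=Rc^2\Theta'^3\eta\xi^2dr=6\kappa^3\eta\xi^2dr .$$

So Eq. (15) is Eq. (11).

Finally, polarize Eq. (15). By Eqs. (13) and (14), the derivative of $\zeta$ in the direction $\tilde\xi$ is $O(hb)$. The alternating sum of $\eta\tilde\xi\hat S^T\delta\zeta$ is $O(hb\|\xi\|)$. This gives Eq. (12). ∎

**Theorem 2.1.** Under Assumptions 1–3, for every $\Lambda$ there are $\delta,\gamma_1,\gamma_2>0$ with the following property. Let $\mathcal U_N$ be the compact convex set of coordinate vectors within $\|\cdot\|_\infty$-distance $\delta$ of a regular one. For all large $N$,

$$\gamma_1\|\xi\|^2\le D^2E_N(\eta)[\xi,\xi]\le\gamma_2\|\xi\|^2,\qquad\eta\in\mathcal U_N .$$

**Proof.** In Eq. (11) we have $|\xi_0|^2+\|y\|^2_{L^2}\asymp\|\xi\|^2$. Assumption 3 and the boundedness of $\Omega$ give the claim at regular points. By Lemma 2.1, moving a distance $\delta\le1/(2\Lambda)$ changes the form by at most $C\delta\|\xi\|^2$. Choose $\delta$ small. ∎

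## III. Algorithm

We first show that the region of convexity contains every global minimizer. Write $\mathbf 1=(0;1,\dots,1)$.

**Lemma 3.1.** For large $N$, every schedule attaining $J_N$ has the form $\bar\tau(\eta)$. Moreover $\|\eta-\mathbf 1\|_\infty\to0$ as $N\to\infty$, uniformly over these schedules.

**Proof.** Take any sequence of minimizers with $N\to\infty$. It suffices to prove the claim along a subsequence.

(I). *The mode sequence.* Eq. (10) at $\mathbf 1$ gives

$$J_N-J_*\le h^2(\kappa^3+O(h)). \tag{16}$$

By uniqueness, the minimizers converge weak-$*$ to the relaxed solution. Their states and costates converge uniformly. By Eq. (2), the two $H_\alpha$ agree at every actual switching time.

By weak convergence, a mode used by the relaxed solution on a fixed interval eventually occurs there. By Assumption 2, it cannot be exchanged for an unused mode. This also holds near $T$: for $\alpha\ne0,1$ and $j=0,1$, the function $H_\alpha-H_j$ vanishes at $T$ and is strictly monotone nearby. Here we use that $\nabla L^Tg=-\dot\varphi_*(T)=0$ at $x_*(T)$.

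Near each $a_l$ the relevant difference is also strictly monotone, so exactly one switch occurs there. Call the displacements $\omega$. All remaining switches $\tau_1<\dots<\tau_{K'}$ alternate between modes $0$ and $1$, starting from mode $0$. Put $\tau_{K'+1}=T$. Then $\tau_1\to a$, and the lengths $l_i=\tau_{i+1}-\tau_i$ tend to zero uniformly.

(II). *The spacing.* The function $\varphi$ vanishes at every $\tau_i$, including $T$. By Eqs. (3) and (6), it is strictly convex in mode $0$ and strictly concave in mode $1$.

If the last mode is $0$, then $\nabla L^Tg=-\dot\varphi(T)<0$ at $x(T)$. Switching to mode $1$ at time $T-d$ changes $J$ by $\frac12d^2\nabla L^Tg+O(d^3)$, which is negative for small $d$. The other case is symmetric. So no switch is left unused, and $K'=K$.

On arc $i$, in mode $j$, the values of $|\dot\varphi|$ at both ends equal $\frac12|\psi_j(\tau_i)|\,l_i(1+O(l_i))$. Since $\dot\varphi$ is continuous and $\sum l_i\le T$, all these values are comparable. Consequently

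$$l_i\asymp h,\qquad l_{i+2}=l_i+O(h^2).$$

Two consecutive arcs near $t$ thus have total length $2h\ell_N(t)+O(h^2)$, where the functions $\ell_N\asymp1$ are uniformly Lipschitz. The fraction of that time spent in mode $1$ is $\psi_0/(\psi_0-\psi_1)+O(h)$. Along a subsequence $\ell_N\to\ell$ uniformly, and counting arcs gives $\int_a^Tdt/\ell=1$.

(III). *The shape of $Y$.* Define $Y$ with a fixed $a'<a$, and put

$$M=h+|\omega|+\|Y\|_\infty\to0 .$$

Integration by parts and Gronwall's inequality give $(x,p)=(x_*,p_*)+O(M)$.

The function $|Y|$ is nondecreasing up to time $\max(a,\tau_1)$. By (II), between $a$ and $\tau_1$ it grows at an average rate bounded below, up to an error $O(h)$. Hence $|\tau_1-a|\le CM$.

Let $\tilde u$ extend $u_*|_{[a,T]}$ to the left as a constant, and put $\tilde Y(t)=\int_{a'}^tu-\int_a^t\tilde u$. Then $\tilde Y=Y$ on $[a,T]$. By Eq. (6), the fraction in (II) equals $\tilde u+O(M)$. Therefore

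$$\tilde Y(\tau_{i+2})-\tilde Y(\tau_i)=O(hM),\qquad\tilde Y(\tau_i)-\tilde Y(\tau_{i+1})=2\varepsilon_ih\,(c\ell_N)(\tau_i)+O(hM),$$

with $c=\tilde u(1-\tilde u)$. It follows that on $[\tau_1,T]$,

$$\tilde Y=y_N+w_N+O(hM). \tag{17}$$

Here $w_N$ is the polygonal function with values $\varepsilon_ih\,c\ell_N$ at the $\tau_i$. The function $y_N$ interpolates the averages $\frac12(\tilde Y(\tau_i)+\tilde Y(\tau_{i+1}))$, and its supremum norm and Lipschitz constant are $O(M)$.

(IV). *The limit.* Pass to a subsequence on which $y_N/M\to y$ uniformly, $\omega/M\to\bar\omega$ and $h/M\to\theta$. By the definition of $M$, these limits are not all zero. By Eq. (17), weakly on $[a,T]$,

$$Y/M\rightharpoonup y,\qquad(Y/M)^2\rightharpoonup y^2+\tfrac13\theta^2c^2\ell^2,$$

while $Y/M\to0$ in $L^2(a',a)$. Thus $\Delta/M$ converges uniformly to the solution of the linearized equation.

The linear term in Eq. (4) is $-\int\dot\varphi_*Y=\int\varphi_*(u-u_*)\ge0$. Eqs. (4), (5) and (16) now give

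$$\Omega(\bar\omega,y)+\theta^2\int_a^Tk\ell^2dt\le\theta^2\kappa^3 .$$

By Hölder's inequality $\int k\ell^2\ge\kappa^3$, with equality only for $\ell=\kappa k^{-1/3}$. Hence $\bar\omega=0$, $y=0$, $\theta>0$ and $\ell=\kappa k^{-1/3}$. In particular,

$$\tilde Y(\tau_i)=\varepsilon_ih\,(c\ell)(\tau_i)+o(h)$$

uniformly for $1\le i\le K+1$.

If $\tau_1\le a$, then $\tilde Y(\tau_1)\ge0$, which contradicts $\varepsilon_1=-1$. So $\tau_1>a$, and $Y$ has exactly one zero $t_i$ in each $(\tau_i,\tau_{i+1})$. These zeros satisfy Eq. (7). The slopes of $Y$ give $t_i-t_{i-1}=h_i(\ell(t_i)+o(1))$ for $1\le i\le K+1$. Since $\Theta'=\kappa k^{-1/3}$, we get $\eta_i=1+o(1)$. Also $\eta_0=\omega/h\to0$. ∎

By Eq. (8), the gradient of $E_N$ for the norm $\|\cdot\|$ needs one costate and $O(N)$ further operations.

**Gradient algorithm in cell coordinates.**

*Parameters:* a stepsize $\lambda>0$ and a regular initial point $\eta$.

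*Step 1:* Form $\bar\tau(\eta)$, and compute all its partial derivatives from Eq. (2). Let $g_0\in\mathbb R^q$ collect the first $q$ of them. Put $g_i=\partial J/\partial\tau_i$ for $1\le i\le K$, and $g_{K+1}=0$.

*Step 2:* Compute $d_l=\sum_{i=l}^K\nu_i(g_i+g_{i+1})$ for $1\le l\le K+1$, and $\bar d=\sum h_ld_l$.

*Step 3:* Replace $\eta_0$ by $\eta_0-\lambda h^{-1}g_0$ and $\eta_l$ by $\eta_l-\lambda h^{-2}(d_l-\bar d)$. Return to Step 1.

**Theorem 3.1.** Let Assumptions 1–3 hold, fix $\Lambda$, and let $0<\lambda\le\min\{1/\gamma_2,\,1/(6\kappa^3\Lambda)\}$. For all large $N$, exactly one schedule $\bar\tau^N=\bar\tau(\eta^N)$ attains $J_N$. From every regular initial point, the iterates $\eta(j)$ stay in $\mathcal U_N$, converge to $\eta^N$, and satisfy

$$J(\bar\tau(\eta(j)))-J_N\le\frac{\gamma_2}{\gamma_1}(1-\lambda\gamma_1)^{2j}\big(J(\bar\tau(\eta(0)))-J_N\big).$$

Moreover, $\|\eta^N-\mathbf 1\|=O(h)$ and $J_N-J_*=\kappa^3N^{-2}+O(N^{-3})$.

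**Proof.** By Lemma 3.1, every minimizer is a critical point of $E_N$ in $\mathcal U_N$. By Theorem 2.1 there is only one. The gradient at $\mathbf 1$ is $O(h)$ by Eq. (10), so strong convexity gives the last two assertions.

By Theorem 2.1, the iteration map has Lipschitz constant at most $1-\lambda\gamma_1$ on $\mathcal U_N$. To see that the iterates stay there, define $\sigma(0)=\eta(0)$, $\sigma_0(j)=0$ and

$$\sigma_i(j+1)=\sigma_i(j)-3\kappa^3\lambda\Big(\sigma_i(j)^2-\int\sigma(j)^2dr\Big).$$

The map $v\mapsto v-3\kappa^3\lambda v^2$ is nondecreasing and $1$-Lipschitz on $[0,\Lambda]$. So this iteration does not raise the largest entry, lower the smallest, or enlarge differences. Every $\sigma(j)$ is therefore regular. As long as $\eta(j)\in\mathcal U_N$, Eq. (10) gives

$$\|\eta(j+1)-\sigma(j+1)\|\le(1-\lambda\gamma_1)\|\eta(j)-\sigma(j)\|+C\lambda h .$$

By induction $\|\eta(j)-\sigma(j)\|\le Ch/\gamma_1$, so $\|\eta(j)-\sigma(j)\|_\infty=O(\sqrt h)<\delta$ for all $j$. Hence $\|\eta(j)-\eta^N\|\le(1-\lambda\gamma_1)^j\|\eta(0)-\eta^N\|$. Theorem 2.1 converts this into the bound on the cost. ∎

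**Example.** Consider a heater with modes $f_0=1-x$ and $f_1=-x$, and with $L=\frac12(x-x_d(t))^2$, time being a second state. Let the reference $x_d$ be smooth, with $0<x_d+\dot x_d<1$ and $x(0)<x_d(0)$. Suppose that full heating first reaches $x_d$ at a time $a<T$.

Heating until $a$ and then tracking with $u_*=1-x_d-\dot x_d$ minimizes $L$ at every time, so Assumption 1 holds with $q=0$. Before $a$ we have $\varphi=-p>0$, which is Assumption 2. Finally, $\Omega=\frac12\int w^2$, where $w=\zeta-y$ and $\dot\zeta=-w$. This gives $\|y\|_{L^2}\le C\|w\|_{L^2}$, which is Assumption 3. Here $R=1$, and the optimal switching times have limiting density proportional to $(u_*(1-u_*))^{2/3}$.

## IV. Steepest Descent in the Switching Times

We now fix the optimal mode sequence and consider the iteration of [7],

$$\bar\tau(j+1)=\bar\tau(j)-\lambda_j\nabla J(\bar\tau(j)). \tag{18}$$

**Theorem 4.1.** Under Assumptions 1–3 and for large $N$, the eigenvalues $\beta_1\le\dots\le\beta_N$ of $\nabla^2J(\bar\tau^N)$ satisfy

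$$\beta_j\asymp\frac{j^2}{N(N+1-j)^2},\qquad 1\le j\le N .$$

In particular, $\beta_1\asymp N^{-3}$, $\beta_N\asymp N$, and the condition number is of exact order $N^4$.

**Proof.** For $\chi\in\mathbb R^K$, with $\chi_0=\chi_{K+1}=0$, put

$$\mathcal D(\chi)=\sum_{i=1}^{K+1}(\chi_i-\chi_{i-1})^2,\qquad\mathcal M(\chi)=\sum_{i=1}^K(\nu_i\chi_i+\nu_{i-1}\chi_{i-1})^2 .$$

At a critical point the Hessian transforms as a quadratic form. By Theorem 2.1 and Eq. (8), the Rayleigh quotient of $\nabla^2J$ is comparable to

$$\frac{|h\xi_0|^2+h\mathcal D(\chi)}{|h\xi_0|^2+\mathcal M(\chi)} .$$

Let $e_1\le\dots\le e_K$ be the eigenvalues of $\mathcal D$ relative to $\mathcal M$. Since $\nu_i\asymp1$, the identity

$$\nu_i\chi_i+\nu_{i-1}\chi_{i-1}=(\nu_i+\nu_{i-1})\chi_i-\nu_{i-1}(\chi_i-\chi_{i-1})$$

shows that $\mathcal D+\mathcal M\asymp\sum\chi_i^2$.

The ordinary eigenvalues of $\mathcal D$ are $4\sin^2\frac{j\pi}{2K+2}$. Those of $\mathcal M$ are comparable to their values for $\nu_i\equiv1$, namely $4\sin^2\frac{(2j-1)\pi}{4K+2}$. Applying the min–max principle relative to $\mathcal D+\mathcal M$ gives

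$$\frac{e_j}{1+e_j}\asymp\frac{j^2}{K^2},\qquad\frac1{1+e_j}\asymp\frac{(K+1-j)^2}{K^2}.$$

Thus $e_j\asymp j^2/(K+1-j)^2$. The $\beta_j$ are comparable to the ordered list formed by the numbers $he_j$ and $q$ ones. The $he_j$ pass through the order $1$ with bounded consecutive ratios, so inserting the ones affects only the constants. ∎

This has two immediate consequences. A constant stepsize for which $\bar\tau^N$ is stable is at most $2/\beta_N=O(1/N)$. Also, using arc durations as the variables leaves a condition number of order at least $N^2$, because the difference operator has singular values between $1/(CN)$ and $2$.

We next follow Eq. (18) from schedules far from $\bar\tau^N$. Call a smooth positive probability density $\rho_0$ on $[a,T]$ *compatible* if $\rho_0k^{-1/3}$ is constant near each endpoint. Consider the ultrafast diffusion equation

$$\partial_s\rho=-2\,\partial_t\big(\rho\,\partial_t(k\rho^{-3})\big),\qquad\partial_t(k\rho^{-3})\big|_{t=a,T}=0,\qquad\rho(0,\cdot)=\rho_0 . \tag{19}$$

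**Lemma 4.1.** For compatible $\rho_0$, Eq. (19) has a unique smooth positive solution for $s\ge0$. It converges exponentially, with all derivatives, to $\rho_*=k^{1/3}/\kappa$.

**Proof.** This is standard; see also [9]. The function $U=\rho k^{-1/3}$ solves

$$k^{1/3}U_s=6(k^{1/3}U^{-3}U_t)_t$$

with Neumann conditions, and all corner compatibility conditions hold. The maximum principle keeps $U$ between its initial extremes, so the equation is uniformly parabolic. Classical theory [12] gives a unique global smooth solution with derivative bounds uniform in $s$. The mass $\int k^{1/3}U=1$ is conserved, and

$$\frac d{ds}\int k^{1/3}(U-\kappa^{-1})^2dt=-12\int k^{1/3}U^{-3}U_t^2\,dt .$$

Poincaré's inequality gives exponential decay in $L^2$. Interpolation and the equation extend it to all derivatives. ∎

Define the quantile function $X$ by $\int_a^{X(s,r)}\rho\,dt=r$, and put $Z=\Theta^{-1}(X)$. Eq. (19) says that $X_s=2\partial_t(k\rho^{-3})$, and $k\rho^{-3}=\kappa^3Z_r^3$. Therefore

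$$\Theta'(Z)X_s=3\kappa^3(Z_r^2)_r . \tag{20}$$

Let $\sigma(s)$ be the coordinate vector with $\sigma_0=0$ and grid $t_i=X(s,ih)$ for $i\le K$. For a suitable $\Lambda$, it is regular for every $s\ge0$.

**Theorem 4.2.** Let Assumptions 1–3 hold and let $\rho_0$ be compatible. There are $\bar\lambda,C>0$ such that the following holds for large $N$. Run Eq. (18) from $\bar\tau(\sigma(0))$, with $0<\lambda_j\le\bar\lambda/N$ and $\sum\lambda_j=\infty$. Put $s_j=h^3\sum_{l<j}\lambda_l$. Then no switching times ever merge, and for all $j$,

$$\max_{i\le K}|\tau_i(j)-X(s_j,ih)|\le\frac CN,\qquad\Big|N^2\big(J(\bar\tau(j))-J_*\big)-\int_a^T\frac{k\,dt}{\rho(s_j,t)^2}\Big|\le\frac CN .$$

Moreover, $\bar\tau(j)$ converges to the global optimum $\bar\tau^N$.

**Proof.** In this proof a dot denotes $d/ds$. On $\mathbb R^N$ we use the inner product $(v,w)=h\sum v_iw_i$, with norm $|\cdot|_h$. For this product, the gradient of $h^{-2}(J-J_*)$ is $G=h^{-3}\nabla J$.

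Interpolate the iterates linearly to a path $\pi(s)$, so that $\dot\pi=-G(\pi(s_j))$ on $(s_j,s_{j+1})$. We work on the maximal interval on which $\pi(s)=\bar\tau(\eta(s))$ with $\|\eta-\sigma\|_\infty<\delta$. Put

$$\xi=\eta-\sigma,\qquad e=\pi-\bar\tau(\sigma),\qquad v=D\bar\tau(\sigma)\dot\sigma .$$

By Lemma 4.1 we may choose a decaying exponential $b(s)$ that bounds $Z_s$, $Z_{ss}$ and their first two $r$-derivatives.

(I). *Consistency.* By Eq. (7),

$$\tau_i=\Theta(z_i)+h\Psi_i(z_i,\eta_i,h), \tag{21}$$

where $\Psi_i$ is smooth and depends only on the parity of $i$. Hence

$$v_i=X_s(s,ih)+O(hb),\qquad\dot v_i=X_{ss}(s,ih)+O(hb),$$

and the first $q$ components of $v$ vanish. Eq. (21) also gives

$$w:=v-D\bar\tau(\eta)\dot\sigma,\qquad|w|_h\le Cb(\|\xi\|+h). \tag{22}$$

Define the uniformly smooth functions $F_s(\eta)=E_N(\eta)+(v(s),\bar\tau(\eta))$. For a fixed tangent vector $\xi$, put $\chi(r)=\int_0^r\xi$. By Eq. (20),

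$$3\kappa^3\int Z_r^2\,\xi\,dr+\int X_s\Theta'(Z)\chi\,dr=0 .$$

By Eqs. (10) and (21), the left side equals $DF_s(\sigma)[\xi]+O(h\|\xi\|)$. Its $s$-derivative is

$$6\kappa^3\int Z_rZ_{sr}\,\xi\,dr+\int\big(X_s\Theta''(Z)Z_s+X_{ss}\Theta'(Z)\big)\chi\,dr=0,$$

to which we apply Eqs. (12) and (21). We obtain

$$DF_s(\sigma)[\xi]=O(h\|\xi\|),\qquad D^2F_s(\sigma)[\dot\sigma,\xi]+(\dot v,D\bar\tau(\sigma)\xi)=O(hb\|\xi\|). \tag{23}$$

(II). *The error of one step.* Put $d=G(\pi)+\dot\pi$, so that $d(s)=\int_{s_j}^sDG\,\dot\pi$ within step $j$.

By Gronwall's inequality, the second partial derivatives of $J$ with respect to ordered switching times are bounded independently of $N$. So $\nabla^2J$ has norm $O(N)$ and $DG$ has norm $O(h^{-4})$. Each step lasts $O(\bar\lambda h^4)$. In particular, $|G(\pi)|_h\le C|\dot\pi|_h\le C(|\dot e|_h+b)$.

Decompose the velocity as

$$\dot\pi=\dot e+w+D\bar\tau(\eta)\dot\sigma . \tag{24}$$

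On the last term, $DG$ satisfies a better bound. Differentiating $DE_N[\tilde\xi]=(G,D\bar\tau\,\tilde\xi)$ gives, for any tangent vector $\tilde\xi$,

$$(DG\,D\bar\tau\,\dot\sigma,\,D\bar\tau\,\tilde\xi)=D^2E_N[\dot\sigma,\tilde\xi]-(G,D^2\bar\tau[\dot\sigma,\tilde\xi])=O\big(b(1+|G|_h)\|\tilde\xi\|\big).$$

The bidiagonal map in Eq. (8) has an inverse of norm $O(N)$, so $\|\tilde\xi\|\le Ch^{-2}|D\bar\tau\,\tilde\xi|_h$. Hence

$$|DG\,D\bar\tau\,\dot\sigma|_h\le Ch^{-2}b(1+|G|_h).$$

Within a step, $\dot e$ changes by $O(h^4b)$ and $b$ changes by a bounded factor. Put $m(s)=h+\sup_{s'\le s}\|\xi(s')\|$. Eqs. (22) and (24) then give

$$|d|_h\le C\bar\lambda\big(|\dot e|_h+bm\big). \tag{25}$$

(III). *The relative energy.* For a large constant $C_0$, define

$$\mathcal E=F_s(\eta)-F_s(\sigma)+C_0b|e|_h^2+C_0h^2 .$$

By Eq. (21), the second derivative of $(v,\bar\tau(\cdot))$ in the direction $\xi$ is at least $-Cb(h\sum\chi_i^2+h\|\xi\|^2)$. Since $\Theta'$ is bounded below, Eq. (21) also gives

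$$h\sum\chi_i^2\le C|e|_h^2+Ch^2\|\xi\|^2 .$$

Together with Theorem 2.1 and Eq. (23), these bounds imply

$$\|\xi\|^2+h^2\le C\mathcal E . \tag{26}$$

Next, $DF_s(\eta)[\tilde\xi]=(d-\dot e,D\bar\tau(\eta)\tilde\xi)$. Using Eq. (24),

$$\frac d{ds}\big(F_s(\eta)-F_s(\sigma)\big)=(d-\dot e,\dot e+w)+\big(DF_s(\eta)-DF_s(\sigma)\big)[\dot\sigma]+(\dot v,e).$$

For small $\bar\lambda$, Eqs. (22) and (25) bound the first term by $-\frac12|\dot e|_h^2+Cb^2m^2$.

Expand the other two terms about $\sigma$. Their linear part is $O(hb\|\xi\|)$ by Eq. (23). The remainder is $O(b\|\xi\|^2)$ by uniform smoothness, because $\|\dot\sigma\|_\infty\le Cb$.

Finally, $\dot b\le0$ and $|e|_h\le C\|\xi\|$. So the derivative of $C_0b|e|_h^2$ is at most $\frac12|\dot e|_h^2+Cb^2\|\xi\|^2$. Altogether, by Eq. (26),

$$\dot{\mathcal E}(s)\le Cb\,m^2\le Cb(s)\sup_{s'\le s}\mathcal E(s') .$$

(IV). *Conclusion.* We have $\mathcal E(0)=C_0h^2$, and $b$ is integrable. Gronwall's inequality gives $\|\xi\|\le Ch$, with $C$ independent of $s$. Then $\|\xi\|_\infty=O(\sqrt h)<\delta/2$, so the maximal interval is $[0,\infty)$ and the switching times stay distinct. The two estimates follow from Eqs. (21) and (10) and Lemma 2.1.

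Since $\nabla^2J$ has norm $O(N)$, for small $\bar\lambda$ each step lowers $J$ by at least $\frac12\lambda_j|\nabla J|^2$. As $\sum\lambda_j=\infty$, a subsequence of the iterates converges to a critical point with coordinates in $\mathcal U_N$. This point must be $\bar\tau^N$. Monotonicity of $J$ and Theorem 2.1 give convergence of the whole sequence. ∎

**Corollary 4.1.** In the setting of Theorem 4.2, let $\rho_0\ne\rho_*$.

(i). With $\lambda_j=\bar\lambda/N$, the number of iterations needed to halve $J-J_N$ is of exact order $N^4$.

(ii). Use instead any stepsizes $\lambda_j\le1$ that keep the switching times ordered in $[0,T]$ and satisfy Armijo's inequality

$$J(\bar\tau(j+1))\le J(\bar\tau(j))-\alpha_0\lambda_j|\nabla J(\bar\tau(j))|^2$$

for a fixed $\alpha_0>0$, as in [7]. Then at least $N^3/C$ iterations are needed to halve the Euclidean distance to $\bar\tau^N$.

**Proof.** (i). Put $Q(s)=\int k\rho(s,\cdot)^{-2}dt$. By Theorems 3.1 and 4.2,

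$$N^2(J(\bar\tau(j))-J_N)=Q(s_j)-\kappa^3+O(1/N),\qquad s_j\asymp j/N^4 .$$

The function $Q$ is continuous and tends to $\kappa^3$, and $Q(0)>\kappa^3$ by Hölder's inequality. So the first halving occurs at a time $s_j\asymp1$.

(ii). The quantile functions of $\rho_0$ and $\rho_*$ differ, so $|\bar\tau(0)-\bar\tau^N|^2\ge N/C$. On the other hand,

$$|\bar\tau(j)-\bar\tau(0)|^2\le\Big(\sum_{l<j}\lambda_l\Big)\sum_{l<j}\lambda_l|\nabla J(\bar\tau(l))|^2\le\frac j{\alpha_0}\big(J(\bar\tau(0))-J_*\big)\le\frac{Cj}{N^2}.$$

Comparing the two bounds gives $j\ge N^3/C$. ∎

## V. Conclusions

For systems whose relaxed optimum ends in one nondegenerate two-mode sliding arc, the costate formula of [7] suffices to compute the globally optimal $N$-switch schedule for all large $N$. The number of iterations depends sharply on the variables used. From the same compatible smooth rounding with a nonoptimal density, halving the excess cost takes a bounded number of steps in cell coordinates and order $N^4$ short steps in the switching times.

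The results do not cover several sliding arcs, a final bang arc, singular arcs of higher order, or sliding among three or more modes. The fast algorithm presumes that the relaxed solution is known. For Armijo's rule with long trial steps, we have proved only the lower bound of order $N^3$.
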